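# Energy Sharing With Storage: A Second Price Gives Exactly the Flexibility of Centralized Real-Time Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single period, an energy sharing market absorbs every renewable output that centralized dispatch can absorb. We determine what becomes of this equivalence when batteries couple the periods and future outputs are unknown. Consider all trajectories that a clairvoyant operator can absorb with batteries of sizes $E_1,\dots,E_n$ on a radial network. We prove that any real-time scheme absorbing them, centralized or not, needs size at least $R_k=E_k+\sum_j\min\{E_j,E_k\}$ at every battery $k$. We then design a sharing market that absorbs them with any sizes above $R_k$. It adds one bid and one price per battery, and it keeps disutilities, demand ranges and power limits private. The single-price market cannot do this, however each user values its own stored energy. Its worst-case oversizing factor lies between $2^n$ and $2^{n+1}$, against $n+1$ for centralized dispatch, and its worst-case loss in total storage is a factor $\Theta(\log n)$.

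## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal K$, $\mathcal N=\{1,\dots,n\}$ | All users; users with a battery |
| $\tilde{\mathcal P}$ | Coupling constraint of the network |
| $E_k$, $C_k$, $P_k$ | Reference size, installed size and power limit of battery $k$ |
| $w_k$, $d_k$, $v_k$, $q_k$ | Net output, elastic demand, charge and purchase of user $k$ |
| $x$, $y$ | Stored energy in real time and in a clairvoyant dispatch |
| $\lambda_k$, $\mu_k$ | Sharing price and storage price |
| $z(S)$ | $\sum_{k\in S}z_k$ |
| $\mathbf 1_k$ | Unit vector, with $\mathbf 1_0:=0$ |

## I. Introduction

Microgrids increasingly rely on small renewable units and batteries that belong to their users. Such devices are more easily coordinated by prices than by orders, so it matters whether a market can absorb as much renewable variation as a central operator. For one period, Chen, Wei, Wang, Zhou and Catalão [1] showed that it can. The *absorbable region* of their sharing market equals the dispatchable region [2] of centralized operation. They left multiple periods to future work. Storage changes the question, because each decision now affects which later outputs can be absorbed. Earlier work on this effect falls into three groups.

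The first group studies causality. Li et al. [3] defined the price of causality and computed it for a class of battery fleets without a network. Angeli et al. [4] showed that feasible demands may admit no causal dispatch. For discharging at a single bus, a priority rule based on each unit's own state is optimal [5].

The second group studies operating rules. A common approach adds a convex function of each battery's own stored energy to a single-period problem. It appears in networked dispatch [6], in online peer-to-peer trading [7] and in state-of-charge bidding [8]. Scarcity prices for stored energy have also been proposed [9].

The third group concerns adversarial queues. Balancing rules keep identical buffers bounded even at full load [10], [11]. Optimal orders of growth are known in particular models: $\Theta(\log n)$ on a single-destination path, where buffers have no power limit [12], and $\Theta(n)$ in the variable-processor cup game [13].

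To our knowledge, these works neither give the exact storage requirement of a network with unequal batteries nor decide whether a market attains it. We make three contributions.

1) **Flexibility Characterization.** We find the storage requirement of centralized real-time dispatch in closed form. It is the same for every radial topology, placement of batteries and choice of line limits.

2) **Mechanism Design.** We add a storage price to the market of [1]. Every sequence of equilibria then meets the centralized requirement, up to an arbitrarily small margin.

3) **Limits of a Single Price.** If users only value their own stored energy, the market of [1] can need exponentially more oversizing than centralized dispatch. We determine the worst case within a factor of two.

Section II gives the model and the mechanism, and Section III states the main results. Section IV works through two examples, and Section V concludes. Proofs are in the Appendix.

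## II. Energy Sharing Mechanism

### A. Problem description

A stand-alone microgrid has one user $k\in\mathcal K$ at each bus. The users in $\mathcal N$ own lossless batteries. In each period, user $k$ observes its net output $w_k\in\mathbb R$, which is renewable output minus fixed demand. It chooses an elastic demand $d_k$ and a charge $v_k$, with $v_k=0$ for $k\notin\mathcal N$, and it buys $q_k=d_k+v_k-w_k$.

Let $\tilde{\mathcal P}$ be the set of vectors $q$ with zero sum whose DC line flows respect the line limits. The available actions are

$$\mathcal Z(w)=\{(d,v):\ \underline d_k\le d_k\le\overline d_k,\ \ |v_k|\le P_k,\ \ d+v-w\in\tilde{\mathcal P}\}.\tag{1}$$

Stored energy is measured from half charge, and the *size* of a battery is half its energy capacity. With installed sizes $C$,

$$x^0=0,\qquad x^t=x^{t-1}+v^t,\qquad |x_k^t|\le C_k.\tag{2}$$

The disutility $f_k(d_k,v_k)$ is a finite convex function. Within the local ranges in (1), it is $M$-Lipschitz in each argument. Our benchmark is the same microgrid with reference sizes $E_k>0$. We assume:

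**A1.** The network is a tree with finite positive line limits, some user has $\underline d_k<\overline d_k$, and $0<P_k\le 2E_k$ for all $k\in\mathcal N$.

The last condition says that a reference battery takes at least one period to go from empty to full.

### B. Mechanism design

As in [1], user $k$ bids a number $b_k$ and buys $q_k=b_k-a\lambda_k$, where $a>0$ is the market sensitivity. A battery owner also bids a second number $\tilde b_k$ and pays a storage price $\mu_k$ per unit charged. Users take prices as given and optimize one period at a time. In period $t$, user $k$ solves

$$\begin{aligned}\min_{d_k,v_k,b_k,\tilde b_k}\ &f_k(d_k,v_k)+\lambda_k(b_k-a\lambda_k)+\mu_kv_k\\ \text{s.t. }\ &b_k-a\lambda_k=d_k+v_k-w_k^t,\qquad \tilde b_k-a\mu_k=x_k^{t-1}+v_k,\\ &\underline d_k\le d_k\le\overline d_k,\quad |v_k|\le P_k,\quad |x_k^{t-1}+v_k|\le C_k.\end{aligned}\tag{3}$$

The storage terms are absent for $k\notin\mathcal N$. Given the bids, the operator solves

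$$\min_{\lambda,\mu}\ \|\lambda\|^2+\|\mu\|^2+\frac2a\,\Phi(\tilde b-a\mu)\qquad\text{s.t. }\ b-a\lambda\in\tilde{\mathcal P}.\tag{4}$$

Here $\Phi:\mathbb R^n\to\mathbb R$ is a convex *reserve function*. If $\Phi=0$, then $\mu=0$ and we recover the market of [1].

Our reserve function is built from the set function

$$g_0(S)=E(S)+\sum_{i\in S}\ \sum_{j\in\mathcal N\setminus S}c_{ij},\qquad c_{ij}:=\min\{E_i,E_j\}.\tag{5}$$

Fix $\beta>1$ and $\gamma>2M$. Put $\kappa=(1+\beta)/2$ and $\Delta=(\kappa-1)E_{\min}/(2\kappa)$, where $E_{\min}=\min_kE_k$. Let $\mathcal R=\{0,\Delta,\dots,\lceil E(\mathcal N)/\Delta\rceil\Delta\}$, and define

$$\varphi_r(x)=\max_{S\subseteq\mathcal N}\big\{x(S)-\beta g_0(S)-\kappa|E(S)-r|\big\},\qquad \Phi(x)=\gamma\sum_{r\in\mathcal R}\big[\varphi_r(x)+\varphi_r(-x)\big].\tag{6}$$

This function is convex, piecewise linear and even. The operator needs only the network, the reference sizes, the margin $\beta$ and the bound $M$. It uses no forecast and no record of earlier periods.

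### C. Properties of the GNE

**Definition 1.** A *generalized Nash equilibrium* (GNE) of period $t$ is a profile of actions, bids and prices that solves (3) for every user and (4) for the operator.

**Proposition 1.** Let $\Phi$ be finite and convex. An action $(d,v)$ belongs to a GNE if and only if it solves

$$\min\ \sum_kf_k(d_k,v_k)+\Phi(x^{t-1}+v)\qquad\text{s.t. }\ (d,v)\in\mathcal Z(w^t),\ \ |x^{t-1}+v|\le C.\tag{7}$$

In particular, a GNE exists exactly when (7) is feasible. If $\Phi$ is even, the operator's cumulative receipts are never negative.

The proof is in Appendix A and follows the single-period argument of [1].

**Remark on computation:** Sort $E_1\ge\dots\ge E_n$ and regard index $0$ as lying outside $S$. Then $g_0(S)=\sum_kE_kn_k$, where $n_k$ counts the indices $0\le j<k$ that $S$ separates from $k$. So dynamic programming over the cardinality and total size of $S\cap\{1,\dots,k\}$ evaluates $\Phi$ and a subgradient. For integer sizes, the time is polynomial in $n$, $E(\mathcal N)$ and $1/(\beta-1)$.

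## III. Flexibility under Energy Sharing

### A. Dispatchable and absorbable regions

**Definition 2.** The *dispatchable region* $W_c(E)$ consists of all finite trajectories $(w^1,\dots,w^t)$, of any length, for which some sequence of actions satisfies (1) and (2) with sizes $E$. Such a sequence is a *reference dispatch*, and its stored energy is denoted by $y$.

**Definition 3.** A *real-time scheme* chooses the action of period $t$ as a function of $w^1,\dots,w^t$. Its *absorbable region* is the set of trajectories on which its actions satisfy (1) and (2). The absorbable region of a market is the set of trajectories along which a GNE exists in every period, whichever equilibria occurred earlier. A scheme or market *covers* $E$ if its absorbable region contains $W_c(E)$.

A real-time scheme may use all private data and the whole past, so this class includes every deterministic centralized policy. A market with a rule for selecting equilibria is also a real-time scheme.

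Each trajectory in $W_c(C)$ is absorbed by the scheme that happens to guess it. We therefore compare schemes by the dispatchable regions that they cover.

### B. Equal flexibility of sharing and centralized dispatch

**Theorem 1.** Assume A1 and let

$$R_k=E_k+\sum_{j\in\mathcal N}\min\{E_j,E_k\}.\tag{8}$$

(a) If some real-time scheme covers $E$, then $C_k\ge R_k$ for every $k$.

(b) If $C_k>R_k$ for every $k$, then the market (3)–(6) with $\beta=\min_kC_k/R_k$ covers $E$.

Parts (a) and (b) are proved in Appendices B and C.

Apart from the boundary cases $C_k=R_k$, the market and centralized real-time dispatch thus succeed with exactly the same batteries. The requirement holds battery by battery, so extra storage at one bus cannot make up for a shortfall at another. If all batteries are enlarged by a common factor, the threshold is exactly $n+1$, because $R_k/E_k$ reaches this maximum at the smallest battery.

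The idea behind (a) is that a clairvoyant operator can move $\min\{E_j,E_k\}$ between batteries $j$ and $k$ in either direction, and the outputs need not reveal which. It can likewise move $E_k$ between battery $k$ and an elastic demand. Congestion can prevent the real-time scheme from correcting its errors, so these amounts add up.

For (b), the operator cannot tell which group of batteries is most overcharged relative to the reference dispatch. However, the groups that could be the worst one are nested. One price vector can therefore push energy out of all of them at once.

### C. Flexibility with a single price

The direct way to bring storage into [1] is to keep the market unchanged and let each owner add a term $V_k(x_k^t)$ to its disutility. We call $V_1,\dots,V_n$ *local valuations* if they are strictly convex, continuously differentiable and fixed over time. They may be designed with full knowledge of the system. By Proposition 1, the resulting equilibria solve (7) with $\Phi(x)=\sum_kV_k(x_k)$.

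**Theorem 2.** Consider systems satisfying A1, and let $H_n=\sum_{k=1}^n1/k$.

(a) On every system, some local valuations cover $E$ with $C=2^{n+1}E$. For every $n$, there is a system on which any local valuations covering $E$ need $C_k\ge2^nE_k$ for some $k$.

(b) On every system and for every $\beta>1$, some local valuations cover $E$ with sizes satisfying $\sum_kC_k\le\beta H_n\sum_kR_k$. For $n=2^m-1$, there is a system on which any local valuations covering $E$ need $\sum_kC_k\ge\frac{m+1}{6}\sum_kR_k$.

The upper bounds are proved in Appendix D and the lower bounds in Appendix E.

So the equivalence of [1] fails for the unchanged market once storage is present, and the second price restores it. The example in (a) uses widely spread sizes. This is unavoidable, since Appendix D also shows that any oversizing factor above $2n\sqrt{E_{\max}/E_{\min}}$ suffices. In the example in (b), the sizes differ by a factor of at most $n^2$.

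**Remark on relevant works:** Bounding the total backlog of every subset is a technique from adversarial queueing and cup games [10], [11], [13]. The quadratic bound in Appendix D is a weighted form of the invariant of Kuszmaul and Westover [13], and the recursion in Appendix E is similar in spirit to their amplification argument. Indistinguishable scenarios are used in [3], [4] and in pursuit with imprecise observations [14]. Appendix E also uses the moving-knife rule [15]. These works make linear growth for equal sizes plausible. The new elements are the exact formula (8), the reserve function (6) and the separation in Theorem 2.

**Remark on possible extensions:** (i) The proof of Theorem 1(a) applies unchanged to connected meshed DC networks. (ii) The upper bounds treat each period separately. They remain valid if disutilities, demand ranges, power limits and line limits vary over time, provided that the reference dispatch faces the same limits. (iii) On the network of Appendix E, no fixed window of perfect forecasts lowers (8). Some outputs there force $v=0$, and inserting enough of them after every period makes the window uninformative.

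## IV. Case Studies

### A. Two unequal batteries

Let $E=(16,1)$, so that $R=(33,3)$. Suppose that $|x_2|<1$ and that $\beta$ is close to $1$. If $x_1>1$, both $\{1\}$ and $\{1,2\}$ satisfy inequality (C.2) below, and the argument there gives $\mu_1>\mu_2>0$. If $x_1<-1$, symmetry gives $\mu_1<\mu_2<0$.

In the middle third of the small battery, the sign of its price thus follows the large battery. A local valuation needs a separate range of stored energy for each of these two situations. On the network of Appendix E, the proof of Theorem 2(a) shows that it requires $C_2\ge4$, however large $C_1$ is.

### B. A community battery with home batteries

Take one battery of reference size $100$ and twenty of reference size $1$. On any feeder satisfying A1, the thresholds are $220$ for the large battery and $22$ for each small one. The total is $660$, whereas a common oversizing factor would require $22\times120=2640$.

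## V. Conclusion

On radial networks, the storage that real-time operation needs to match a clairvoyant operator is given exactly by (8). A sharing market with one additional price per battery attains this requirement, while the single-price market can miss it by an exponential factor.

These are worst-case feasibility results over horizons of any length, and they make no claim about cumulative disutility. Exact requirements remain open for meshed DC networks, for lossy batteries, and for users who anticipate future prices.

## Appendix

### A. Proof of Proposition 1

Write $q=b-a\lambda$ and $x^t=\tilde b-a\mu$. Prices solve (4) exactly when

$$\lambda\in N_{\tilde{\mathcal P}}(q),\qquad\mu\in\partial\Phi(x^t),\tag{A.1}$$

where $N$ denotes the normal cone. After the bids are eliminated, (3) says that $(d_k,v_k)$ minimizes $f_k+\lambda_k(d_k+v_k)+\mu_kv_k$ over the local constraints.

Together, these are the subgradient optimality conditions of (7). They are necessary and sufficient, because the objective is finite and convex and the constraints are polyhedral [16, Thms. 23.8 and 23.9]. Given a solution of (7) and its multipliers, the equalities in (3) define the bids.

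Since $0\in\tilde{\mathcal P}$, (A.1) gives $\lambda\cdot q\ge0$. It also gives $\mu\cdot v^t\ge\Phi(x^t)-\Phi(x^{t-1})$. Cumulative receipts are therefore at least $\Phi(x^t)-\Phi(0)$, which is nonnegative for even convex $\Phi$. ∎

### B. Proof of Theorem 1(a)

Fix a scheme that covers $E$. A *history* is a trajectory together with a reference dispatch. Its *error* is the final value of $e=x-y$. Let $\mathcal E$ be the closure of the set of all errors. This set is compact, and we put $h(u)=\max_{e\in\mathcal E}u\cdot e$ for $u\in\mathbb R^n$.

A *$u$-step* is an output $w$ together with a reference action that minimizes $u\cdot v$ over $\mathcal Z(w)$. If we append a $u$-step that keeps $|y|\le E$, the scheme must also choose an action in $\mathcal Z(w)$. Hence $u\cdot e$ does not decrease.

Extend $u$ by zero to $\mathcal K$. For every $\pi\in\mathbb R^{\mathcal K}$ and every action in $\mathcal Z(w)$,

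$$u\cdot v=(u-\pi)\cdot v-\pi\cdot d+\pi\cdot q+\pi\cdot w.\tag{B.1}$$

**Step 1: moving the reference state.** Let $v^*$ be any vector with $|v^*|\le P$. Choose $d^*$ to maximize $u\cdot d$ over the demand ranges and $q^*$ to minimize $u\cdot q$ over $\tilde{\mathcal P}$. Set $w=d^*+v^*-q^*$. By (B.1) with $\pi=u$, this is a $u$-step.

Using finitely many such steps along a segment, we can move $y$ to any point of the box $|y|\le E$ without decreasing $u\cdot e$. Take $u=\pm\mathbf 1_k$ and move $y_k$ to $\pm E_k$. Since $|x_k|\le C_k$ at the end,

$$|e_k|\le C_k-E_k\qquad\text{for all }e\in\mathcal E.\tag{B.2}$$

**Step 2: a hidden transfer.** Put $u_0=0$ and $c_{k0}=E_k$. Let $k\in\mathcal N$ and $j\in\{0,\dots,n\}\setminus\{k\}$ satisfy $u_j=u_k=:\tau$. We claim that $u\cdot e$ has two maximizers on $\mathcal E$ whose $k$th coordinates differ by $2c_{kj}$.

Let $v_i^*=-P_i\operatorname{sgn}(u_i-\tau)$ for $i\in\mathcal N$. This vector vanishes at $k$, and at $j$ if $j\ne0$. Let $d^*$ maximize $\tau\sum_id_i$, taking the midpoints of the ranges if $\tau=0$. Set $w=d^*+v^*$.

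For all small $\delta>0$, both charges

$$v^*\pm\delta(\mathbf 1_k-\mathbf 1_j)\tag{B.3}$$

are feasible for $w$, because the line flows are of order $\delta$. When $j=0$, a user with a nondegenerate demand range takes up the difference. Now apply (B.1) with every $\pi_i=\tau$. The term $\pi\cdot q$ is always zero, and the first two terms are minimal. Thus both charges give $u$-steps.

Choose $\delta=c_{kj}/N$ with $N$ a large integer. Start from a history with $u\cdot e>h(u)-\varepsilon$, and use Step 1 to move $y$ to $-v^*/2$. Then repeat $N$ times the step (B.3), followed by a step from Step 1 with charge $-v^*$. Do this once with the plus sign throughout and once with the minus sign throughout.

Both reference dispatches are feasible. Batteries $j$ and $k$ start at zero and move by at most $c_{kj}$. Every other battery alternates between $\pm v_i^*/2$, and $|v_i^*|/2\le E_i$ by A1.

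The two histories have the same trajectory, so they have the same $x$. Their errors therefore differ by $2c_{kj}$ in coordinate $k$, and both satisfy $u\cdot e>h(u)-\varepsilon$. Letting $\varepsilon\to0$ and using compactness proves the claim.

**Step 3: adding the transfers.** Fix $k$. Set $u_i=i$ for $i\in\mathcal N\setminus\{k\}$ and $u_k=s$. Suppose that $e$ and $e'$ are maximizers for $s<s'$. Adding their optimality inequalities gives $(s'-s)(e_k'-e_k)\ge0$.

For each $s=j\in\{0,\dots,n\}\setminus\{k\}$, Step 2 gives an interval of length $2c_{kj}$ whose endpoints are $k$th coordinates of maximizers. By the monotonicity just shown, these intervals have disjoint interiors. By (B.2),

$$2(C_k-E_k)\ \ge\ 2E_k+2\sum_{j\in\mathcal N\setminus\{k\}}c_{kj}\ =\ 2(R_k-E_k).\qquad∎$$

### C. Proof of Theorem 1(b)

Write $\Phi'(x;z)$ for the one-sided directional derivative.

**Lemma 1.** Let $g\ge0$ be a set function on $\mathcal N$ with $g(\emptyset)=0$, and let $\Phi$ be finite, convex and even. Suppose that

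$$\Phi'(e+y;\ \mathbf 1_j-\mathbf 1_i)<-2M\tag{C.1}$$

whenever $e\in\mathbb R^n$, $|y|\le E$, the set $S$ maximizes $e(S)-g(S)$, $i\in S$, and $j\in(\mathcal N\setminus S)\cup\{0\}$. If $C_k\ge E_k+g(\{k\})$ for all $k$, then the market covers $E$.

*Proof.* Fix a trajectory in $W_c(E)$ and a reference dispatch. We show by induction that $e^t=x^t-y^t$ satisfies $|e^t(S)|\le g(S)$ for all $S$. This holds at $t=0$.

Let $(d^*,v^*)$ be the reference action of period $t$. Relax (7) by dropping its energy constraint. The relaxed problem has a solution, because $\mathcal Z(w^t)$ is compact and contains $(d^*,v^*)$. Let $(d,v)$ be any solution, and let $e^t$ be the resulting error.

Suppose that $\max_S[e^t(S)-g(S)]>0$, and let $S$ attain the maximum. Since $e^{t-1}(S)\le g(S)$, we have $v(S)>v^*(S)$.

Attach to the tree one leaf for each battery and one for each elastic demand. Regard $v_k$ and $d_k$ as flows into these leaves. Every constraint in (1) is then either a balance at a bus or an interval for the flow on an edge.

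The reference flow minus the flow of $(d,v)$ is conserved at every bus. It is therefore a positive combination of paths between the added leaves, each following the direction of the difference on every edge it uses. The batteries in $S$ have a positive net outflow in this difference. So some path starts at a battery $i\in S$ and ends at a battery $j\notin S$ or at an elastic demand. In the latter case put $j=0$.

Push a small amount $\varepsilon$ along this path. Every edge flow stays between its two feasible values, so the new action lies in $\mathcal Z(w^t)$. The disutility rises by at most $2M\varepsilon$, and $x^t$ changes by $\varepsilon(\mathbf 1_j-\mathbf 1_i)$. By (C.1) the objective falls, which is a contradiction.

Thus $e^t(S)\le g(S)$ for all $S$. Since $\Phi$ is even, the same argument with signs reversed gives $-e^t(S)\le g(S)$. In particular, $|x_k^t|\le g(\{k\})+E_k\le C_k$. Every relaxed solution is therefore feasible for (7), so the two problems have the same solutions. Proposition 1 completes the induction. ∎

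We apply the lemma with $g=\beta g_0$. Its size condition holds because $E_k+\beta g_0(\{k\})\le\beta R_k\le C_k$. It remains to verify (C.1).

Put $\psi_x(S)=x(S)-\beta g_0(S)$. Call $S$ *$x$-stable* if

$$\psi_x(T)\le\psi_x(S)+\kappa E(S\triangle T)\qquad\text{for all }T\subseteq\mathcal N.$$

Every set attaining the maximum in $\varphi_r(x)$ is $x$-stable, because $|E(T)-E(S)|\le E(S\triangle T)$. Below, $c(A,B)=\sum_{i\in A,\,j\in B}c_{ij}$.

**Step 1: any two $x$-stable sets $S,T$ are nested.** Otherwise $A=S\setminus T$ and $B=T\setminus S$ are nonempty. We may assume $E(A)\le E(B)$. By (5) and stability,

$$2\beta c(A,B)=[\psi_x(S\cap T)-\psi_x(S)]+[\psi_x(S\cup T)-\psi_x(T)]\le2\kappa E(A).$$

The terms of $c(A,B)$ involving a largest battery of $A\cup B$ sum to either $E(A)$ or $E(B)$. Hence $c(A,B)\ge E(A)>0$, which contradicts $\beta>\kappa$.

**Step 2: an $x$-stable set $S$ and a $(-x)$-stable set $T$ are disjoint.** Let $A=S\cap T$. By (5),

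$$[\psi_x(S\setminus A)-\psi_x(S)]+[\psi_{-x}(T\setminus A)-\psi_{-x}(T)]=2\beta\big[E(A)+c(A,\mathcal N\setminus(S\cup T))\big].$$

By stability the left side is at most $2\kappa E(A)$. Hence $A=\emptyset$.

**Step 3: the derivative.** Let $e,y,S,i,j$ be as in Lemma 1, and put $x=e+y$. Since $S$ maximizes $\psi_e$ and $|y|\le E$,

$$\psi_x(T)\le\psi_x(S)+E(S\triangle T)\qquad\text{for all }T.\tag{C.2}$$

So $S$ is $x$-stable. Choose $r^*\in\mathcal R$ with $|E(S)-r^*|\le\Delta/2$. We claim that $S$ is the only maximizer in $\varphi_{r^*}(x)$.

A maximizer $T\ne S$ would be nested with $S$ by Step 1. Then $\ell:=E(S\triangle T)=|E(S)-E(T)|\ge E_{\min}$. By (C.2), the value of $T$ minus the value of $S$ would be at most

$$\ell-\kappa\ell+2\kappa|E(S)-r^*|\ \le\ -(\kappa-1)E_{\min}+\kappa\Delta\ <\ 0.$$

This proves the claim.

Now let $z=\mathbf 1_j-\mathbf 1_i$. The derivative of $\varphi_r$ at $x$ along $z$ is the largest $z(T)$ over its maximizers $T$. Each such $T$ is nested with $S$, so $j\in T$ implies $i\in T$. The derivative is therefore at most $0$, and it equals $-1$ for $r=r^*$.

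The derivative of $x\mapsto\varphi_r(-x)$ along $z$ is the largest $-z(T)$ over its maximizers. By Step 2 these do not contain $i$, so this derivative is also at most $0$. Summing gives $\Phi'(x;z)\le-\gamma<-2M$. ∎

### D. Upper bounds in Theorem 2

Take weights $\omega_k>0$ and a nondecreasing function $G$ on $[0,\omega(\mathcal N)]$ with $G(0)=0$. Suppose that each nonempty $S$ has a number $\tau\ge0$ such that, with $s=\omega(S)$,

$$\begin{aligned}G(s)-G(s-\omega_i)&\ge\tau\omega_i+E_i&&(i\in S),\\ G(s+\omega_j)-G(s)&\le\tau\omega_j-E_j&&(j\in\mathcal N\setminus S).\end{aligned}\tag{D.1}$$

Let $g(S)=\beta G(\omega(S))$ and $V_k(x_k)=\gamma x_k^2/(2\omega_k)$. Suppose that $S$ maximizes $e(S)-g(S)$ and that $x=e+y$ with $|y|\le E$. Comparing $S$ with $S\setminus\{i\}$ and with $S\cup\{j\}$ gives

$$x_i/\omega_i\ge\beta\tau+(\beta-1)E_i/\omega_i,\qquad x_j/\omega_j\le\beta\tau.$$

So (C.1) holds for all sufficiently large $\gamma$. The case $j=0$ uses $\tau\ge0$. By Lemma 1, any sizes $C_k\ge\beta[E_k+G(\omega_k)]$ suffice.

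**Part (a).** Take $\omega=E$. Let $0=s_0<s_1<\dots<s_D$ be the distinct subset sums of $E$, so that $D\le2^n-1$. Give $G$ the slope $2(D-l)+1$ on $[s_{l-1},s_l]$.

If $E(S)=s_l$, put $\tau=2(D-l)$. All slopes to the left of $s_l$ are at least $\tau+1$, and all slopes to the right are at most $\tau-1$. This gives (D.1). Finally, $E_k+G(E_k)\le2DE_k<2^{n+1}E_k$, and we take $\beta$ close to $1$.

**Part (b).** Take $\omega_k=\sqrt{E_k}$, $\Omega=\omega(\mathcal N)$ and $G(s)=s(2\Omega-s)$. Then (D.1) holds with equality for $\tau=2(\Omega-s)$. Hence $C_k=2\beta\Omega\sqrt{E_k}$ suffices.

With the sizes in decreasing order,

$$\sum_kR_k=\sum_k2kE_k.\tag{D.2}$$

The Cauchy–Schwarz inequality gives $\Omega^2\le\frac12H_n\sum_kR_k$. Therefore $\sum_kC_k=2\beta\Omega^2\le\beta H_n\sum_kR_k$. ∎

### E. Lower bounds in Theorem 2

**The network.** A hub has legs $k=0,\dots,n$, each made of two lines in series with limit $1$. Leg $k\ge1$ ends at battery $k$, with $P_k=E_k$. Leg $0$ ends at a user with $d_0\in[0,2]$ and $f_0=\frac12(d_0-1)^2$. All other elastic demands and disutilities are zero.

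Give the middle bus of leg $k$ the net output $2-\delta_k$, where $\delta_k\in[0,1]$. It must send $1-r_k$ to the leaf and $1-\delta_k+r_k$ to the hub, for some $r_k\in[0,\delta_k]$. The hub's output fixes $\sum_kr_k$, and each leaf's output adds an arbitrary constant to its intake. We can therefore create two kinds of period.

- With all $\delta_k=0$, any prescribed charge $|v|\le P$ is the only feasible one.
- With $\delta_i=\delta_j=\sum_kr_k=\delta$ and all other $\delta_k=0$, the feasible actions are exactly the transfers of an amount $s\in[0,\delta]$ from device $i$ to device $j$. Transfers are measured from $v=0$ and $d_0=1$.

**Moves.** Suppose that local valuations cover $E$. Fix $\theta\in(0,1)$ and $0<\delta\le\min\{1,(1-\theta)E_{\min}\}$. For an error $e$, define

$$L_k=V_k'(e_k-\theta E_k),\qquad U_k=V_k'(e_k+\theta E_k),\qquad L_0=U_0=0.$$

A *move from $j$ to $i$* replaces $e$ by $e+\delta(\mathbf 1_i-\mathbf 1_j)$. It is *allowed* if $L_i\le U_j$.

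An allowed move takes the error of a history to the error of another history. To see this, use periods of the first kind, which preserve $e$, to reach $y_i=-\theta E_i$ and $y_j=\theta E_j$, ignoring index $0$. Then append a period of the second kind. The market's objective is strictly convex in $s$, with derivative $U_j-L_i\ge0$ at $s=0$. So the market chooses $s=0$, while the reference dispatch can choose $s=\delta$.

By (B.2), allowed moves starting from $e=0$ never leave the box $|e|\le C-E$.

Let $X_k(p)$ be the point of $[-C_k,C_k]$ at which $V_k'$ is closest to $p$. This function is continuous and nondecreasing. Inside the box,

$$X_k(U_k)-X_k(L_k)=2\theta E_k.\tag{E.1}$$

**Part (a).** Let $E_k=2^{(n+2)(n-k)}$, and suppose that $C_k<2^nE_k$ for all $k$. Choose $\theta\in(4/7,1)$ with $C_n<2^n\theta E_n$. Summing a geometric series gives

$$2\sum_{i>k}C_i<\tfrac47E_k<\theta E_k.\tag{E.2}$$

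For an index $k$ and numbers $p,p'$, consider an auxiliary system $(k,p,p')$ acting on $(e_k,\dots,e_n)$. It has three operations:

- an allowed move between two of these batteries;
- an *intake*, which adds $\delta$ to some $e_i$ with $L_i\le p$;
- an *outlet*, which subtracts $\delta$ from some $e_i$ with $U_i\ge p'$.

*Claim.* If $X_n(p')-X_n(p)<2^{n-k+1}\theta E_n$, then from every state in the box, some finite sequence of operations either leaves the box or contains an intake or an outlet.

When the claim holds, we can repeat it. We then either leave the box or obtain arbitrarily many intakes and arbitrarily many outlets, because inside the box their numbers differ by a bounded amount.

We prove the claim by downward induction on $k$. For $k=n$, if no intake or outlet is possible, then $p<L_n$ and $U_n<p'$. By (E.1) this contradicts the hypothesis.

For $k<n$, choose $\bar p$ with $X_n(\bar p)=\frac12[X_n(p)+X_n(p')]$. The induction hypothesis applies to both $(k+1,p,\bar p)$ and $(k+1,\bar p,p')$.

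Suppose first that $V_k'(e_k)\le\bar p$ in the starting state. Run the system $(k+1,p,\bar p)$ until it leaves the box or has made $\lfloor\theta E_k/\delta\rfloor+1$ outlets. Carry out each outlet as a move to battery $k$. Before each such move, $e_k$ has risen by at most $\theta E_k$, so $L_k\le\bar p$ and the move is allowed.

If the box has not been left, battery $k$ has received more than $\theta E_k$. By (E.2) the smaller batteries cannot supply this amount themselves. Hence an intake has occurred.

If instead $V_k'(e_k)>\bar p$, run $(k+1,\bar p,p')$ and carry out the same number of intakes as moves from battery $k$. These are allowed because $U_k>\bar p$ before each of them. As before, either the box is left or an outlet occurs. This proves the claim.

Now let $p_\infty$ exceed $|V_k'|$ on $[-C_k,C_k]$ for every $k$. In the system $(1,0,p_\infty)$, intakes are allowed moves from index $0$, and no outlet is possible inside the box. Starting from $e=0$, this system can neither leave the box nor make an outlet. The hypothesis of the claim must therefore fail, so

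$$C_n-X_n(0)\ge2^n\theta E_n.$$

The system $(1,-p_\infty,0)$ likewise gives $X_n(0)+C_n\ge2^n\theta E_n$. Adding the two inequalities contradicts the choice of $\theta$.

**Part (b).** For $l=0,\dots,m-1$, take a class of $2^l$ batteries of size $4^{-l}$. By (D.2), $\sum_kR_k\le3m$.

Let $J_k(p)$ be the least $p'$ with $X_k(p')-X_k(p)\ge2\theta E_k$, or $+\infty$ if there is none. We first show that, for every ordering $k_1,\dots,k_n$ of the batteries, the sequence $p_0=0$, $p_i=J_{k_i}(p_{i-1})$ stays finite.

Only finitely many errors can be reached from $0$ by allowed moves. Take one that maximizes $\sum_ii\,e_{k_i}$, and put $k_0=0$. No move from $k_{i-1}$ to $k_i$ is allowed there, so $U_{k_{i-1}}<L_{k_i}$. By (E.1) and induction, $p_i\le U_{k_i}<\infty$.

Next we use the moving-knife rule. Suppose that $N$ agents each have a nonnegative additive valuation of intervals. Suppose also that each can advance the current point across an interval worth at least $\xi$ to itself. At each turn, let the unused agent that advances farthest do so. The $i$th interval is then worth at least $\xi$ to each of the $N-i+1$ agents unused at the start of that turn. Hence the valuations of the whole interval crossed sum to at least $\xi N(N+1)/2$.

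Let battery $k$ value $[p,p']$ at $X_k(p')-X_k(p)$. Within class $l$, the rule has $N=2^l$ and $\xi=2\theta4^{-l}$. So the class crosses an interval whose total value to its members is at least $\theta$.

Apply the rule again, starting at $0$, with the $m$ classes as agents and $\xi=\theta$. Every point considered is finite, because it is reached from $0$ by a sequence of distinct batteries. We obtain

$$\sum_k\big(C_k-X_k(0)\big)\ge\theta\,m(m+1)/2.$$

The mirror argument, moving downward from $0$, gives the same bound for $\sum_k(C_k+X_k(0))$. Adding the two and letting $\theta\to1$ yields

$$\sum_kC_k\ \ge\ \frac{m(m+1)}2\ \ge\ \frac{m+1}{6}\sum_kR_k.\qquad∎$$
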